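# Pairwise constraint qualifications suffice almost everywhere for semicontinuous relaxed quasiconvex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finitely many lower semicontinuous functions on $\mathbb R^n$ whose sublevel sets are convex at the point under study. We prove that, outside a Lebesgue null set of such points, the exact sum rule for star subdifferentials holds for the whole family as soon as it holds for each pair of functions. A local error bound then holds too. At individual points this is false. For minimax problems with variable levels, we deduce necessary and sufficient conditions for solutions and for unique solutions. They hold outside one null set, under semicontinuity, relaxed quasiconvexity and a qualification on pairs only. It also follows that the Pareto set of $k$ continuous strictly quasiconvex functions, $2\le k\le n$, equals up to a null set the union of the Pareto sets of the pairs. The sum rule extends to separable Banach spaces, with Gaussian null sets, if the interiors of the sublevel sets meet pairwise. No differentiability or Lipschitz property is assumed.

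**Keywords:** minimax problems, constraint qualifications, convex sublevel sets, star subdifferentials, unique solutions, Pareto sets, null sets

## 1. Introduction

An exact multiplier rule normally requires a constraint qualification, and the usual qualifications concern all active constraints at once. It is therefore natural to ask how often such a joint condition is really needed. We study this question for functions with convex sublevel sets. If all its sublevel sets are convex, a function is called quasiconvex. Multiplier rules for this class can be written with normal cones to sublevel sets, see Borde and Crouzeix (1990) and Linh and Penot (2006). Khanh, Quyen and Yao (2011) required convexity only at the candidate point, a property known as relaxed quasiconvexity.

Diem and Khanh (2014) carried this approach over to minimax problems. Their necessary condition assumes that one active constraint set meets the common interior of all the others. For unique solutions, their necessary condition becomes sufficient under an additional hypothesis on level sets. Qualifications of this Slater type can be avoided by using approximate normals and closures, as Caro, Correa and Hantoute (2026) do for suprema of quasiconvex functions. Our interest is in the exact rule.

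For smooth or semialgebraic data, qualifications hold for generic parameters, see Spingarn and Rockafellar (1979) and Bolte, Hochart and Pauwels (2018). Such results do not bound the set of *points* at which the rule fails, because a null set of parameters can account for an open set of points. A related question concerns the size of Pareto sets. Their structure has been studied under smoothness assumptions by Smale (1973) and Hamada et al. (2020), and their smallness in the space of values by Beardon and Rowat (2013). These methods do not apply here. A quasiconvex function need not be an increasing transform of a convex one, and its derivative may vanish almost everywhere.

We show that, for lower semicontinuous functions on $\mathbb R^n$ and at almost every point where their sublevel sets are convex, *every failure of the sum rule is already a failure for two functions*. The main step concerns $r$ normals of rank $r-1$ that add up to zero, where $3\le r\le n$. We prove that, almost everywhere, the sublevel sets then share a flat piece of the largest possible dimension $n-r+1$.

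Lebesgue's density theorem alone cannot give this. Indeed, Nikodym (1927) constructed a plane set of positive measure, each point of which lies on a line missing the rest of the set. We exclude such behaviour by showing that three or more normals force the field of common tangent directions to have a nearly scalar derivative. An inequality of Korn type then makes the tangent lines nearly parallel.

Section 2 contains the notation, the minimax problem and two lemmas. Section 3 establishes the existence of the flat pieces. Section 4 gives the reduction to pairs, the optimality conditions, examples, and the extension to Banach spaces.

## 2. Preliminaries

Except in Theorem 4, the underlying space is $X=\mathbb R^n$. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, and abbreviate lower and upper semicontinuous by l.s.c. and u.s.c. For $x\in\operatorname{cl}A$, let
$$N(A,x):=\{u\in X^*:\langle u,z-x\rangle\le0\ \ \forall z\in A\}.$$
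If $A$ is convex, the polar of $N(A,x)$ is the tangent cone $T(A,x)$. It consists of the $v$ with $\operatorname{dist}(x+tv,A)=o(t)$ as $t\downarrow0$.

Functions take values in $\mathbb R\cup\{+\infty\}$. If $f(x)$ is finite, put
$$L_f(x):=\{z:f(z)\le f(x)\},\qquad L_f^<(x):=\{z:f(z)<f(x)\}.$$
The star subdifferentials are
$$\partial^\nu f(x):=N(L_f(x),x),\qquad \partial^\circledast f(x):=N(L^<_f(x),x),$$
the second being used only when $x\in\operatorname{cl}L_f^<(x)$.

For functions $\varphi_1,\dots,\varphi_p$, write $L_i(x):=L_{\varphi_i}(x)$ and $L_M(x):=\bigcap_{i\in M}L_i(x)$. We call them *pairwise qualified at $x$* if
$$N(L_i(x)\cap L_j(x),x)=\partial^\nu\varphi_i(x)+\partial^\nu\varphi_j(x)\quad\text{for all }i,j. \tag{1}$$
For two convex sets, this equality holds if one meets the interior of the other, or if both are polyhedral.

We consider the minimax problems
$$\text{(P)}\qquad \min_{x\in X}\ \max_{1\le i\le k}\,(f_i(x)-\alpha_i),\qquad g_j(x)\le\beta_j,\quad j=1,\dots,m,$$
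with levels $\alpha\in\mathbb R^k$ and $\beta\in\mathbb R^m$. At a feasible point $\bar x$, let $I(\bar x)$ be the set of indices attaining the maximum, and let $J(\bar x):=\{j:g_j(\bar x)=\beta_j\}$. The corresponding functions are called active. A feasible point is *admissible* if the objective is finite there and all inactive functions are u.s.c. there.

The first lemma is of a known kind, compare Mas-Colell (1976) for convex preorders. We include a short proof.

**Lemma 1** *Let $\varphi$ be a Borel function on $\mathbb R^n$. For almost every $x$ with $\varphi(x)$ finite, $\partial^\nu\varphi(x)$ is $\{0\}$ or a ray.*

**Proof.** Suppose $\partial^\nu\varphi(x)$ contains two distinct unit vectors. Then, for some rational $\delta>0$, the set $L_\varphi(x)$ fills at most the fraction $\frac12-\delta$ of every ball $B(x,1/q)$, $q\in\mathbb N$. For fixed $\delta$, the points with the latter property form a Borel set. Let $A$ be a bounded Borel subset of it.

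For $x,x'\in A$, either $x'\in L_\varphi(x)$ or $x\in L_\varphi(x')$. Hence
$$\int_A\frac{|A\cap B(x,1/q)|}{|B(x,1/q)|}\,dx\le(1-2\delta)|A|.$$
By the density theorem, the left side tends to $|A|$ as $q\to\infty$. Thus $|A|=0$. □

The second lemma combines an elementary Korn inequality with the Lipschitz truncation method, see Acerbi and Fusco (1984).

**Lemma 2** *Let $d\ge2$, let $\Theta:\mathbb R^d\to\mathbb R^d$ be Lipschitz with compact support, and let $c\in L^2(\mathbb R^d)$. Then $\Theta$ is $\frac12$-Lipschitz outside a set of measure at most $C\int|\nabla\Theta-c\,\mathrm{Id}|^2$, where $C$ depends only on $d$.*

**Proof.** Mollification and two integrations by parts give
$$\int(\operatorname{div}\Theta)^2=\sum_{i,j}\int\partial_i\Theta_j\,\partial_j\Theta_i\le\int|\nabla\Theta|^2 .$$
Pointwise, $|\nabla\Theta-c\,\mathrm{Id}|^2\ge|\nabla\Theta|^2-(\operatorname{div}\Theta)^2/d$. Therefore
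$$\Big(1-\frac1d\Big)\int|\nabla\Theta|^2\le\int|\nabla\Theta-c\,\mathrm{Id}|^2 .$$
Let $\mu$ be the Hardy–Littlewood maximal function of $|\nabla\Theta|$. It is standard (Heinonen, 2001) that $\|\mu\|_2\le C_d\|\nabla\Theta\|_2$ and that, outside a null set,
$$|\Theta(z)-\Theta(z')|\le C_d\,(\mu(z)+\mu(z'))\,|z-z'|.$$
Remove the set $\{\mu>1/(4C_d)\}$ and apply Chebyshev's inequality. □

## 3. Flat pieces of sublevel sets

**Proposition 1** *Let $3\le r\le n$, let $\varphi_1,\dots,\varphi_r$ be l.s.c. on $\mathbb R^n$, and let $u_1,\dots,u_r$ be Borel maps from a Borel set $U$ to $\mathbb R^n$. Assume that, for each $x\in U$,*

*(i) $\varphi_i(x)$ is finite, $L_i(x)$ is convex and $u_i(x)\in\partial^\nu\varphi_i(x)$ for all $i$;*

*(ii) the vectors $u_i(x)$ have sum zero and rank $r-1$.*

*Let $F(x)$ be the orthogonal complement of these vectors. Then, for almost every $x\in U$, the set $L(x):=\bigcap_iL_i(x)$ is a neighborhood of $x$ in $x+F(x)$.*

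**Proof.** Put $d:=r-1\ge2$. By (i) and (ii), $L(x)\subseteq x+F(x)$ for all $x\in U$.

*Step 1. Reduction to $n=r$.* After splitting $U$ into finitely many Borel pieces, we may assume that one $d$-dimensional coordinate subspace $W$ is complementary to every $F(x)$. For each coordinate vector $e\notin W$, let $e(x)$ be the unique vector of $F(x)$ in $e+W$. These vectors form a basis of $F(x)$. By convexity, it suffices to show for each $e$ that the Borel set
$$U':=\{x\in U:\text{ there is no }q\in\mathbb N\text{ with both }x\pm e(x)/q\in L(x)\}$$
is null. The hypotheses pass to restrictions to translates of $W+\mathbb Re$. By Fubini's theorem, we may therefore assume $n=r=d+1$. Suppose that $|U'|>0$.

*Step 2. Normalization.* Lusin's theorem gives a compact $K\subseteq U'$ of positive measure on which all $\varphi_i$ and $u_i$ are continuous. Passing to the support of Lebesgue measure on $K$, we may assume that nonempty relatively open subsets of $K$ have positive measure. Then
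$$\text{no }x,z\in K\text{ satisfy }\varphi_i(x)<\varphi_i(z)\text{ for all }i. \tag{2}$$
Otherwise, a relative neighborhood of $x$ in $K$ would lie in $L(z)$, hence in a line.

Some translate of $W$ meets the density points of $K$ in a set of positive $d$-dimensional measure. So we can choose $x_0\in K$ that is a density point both of $K$ and of its slice $K\cap(x_0+W)$. Take affine coordinates $(s,y)\in\mathbb R\times\mathbb R^d$ in which $x_0=0$, the slice lies in $\{s=0\}$, and $u_i(0)=(0,A_i)$, where
$$A_i=e_i\quad(i\le d),\qquad A_r=-(e_1+\dots+e_d).$$
For $x=(0,y)\in K$, the line $F(x)$ is spanned by a vector $(1,v(y))$, and
$$u_i(x)=\big(-\langle a_i(y),v(y)\rangle,\ a_i(y)\big).$$
Here $v$ and $a_i$ are continuous, $v(0)=0$ and $a_i(0)=A_i$.

From now on, $C,C_1,C_2$ are constants depending only on $d$, and $\varepsilon>0$ is sufficiently small in terms of $d$. Let $B_t$ be the closed ball of radius $t$ about $0$ in $\mathbb R^d$. After a dilation about the origin, the sets $Q:=[-1,1]\times B_4$ and $E:=\{y\in B_2:(0,y)\in K\}$ satisfy
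$$|Q\setminus K|\le\varepsilon^{d+1},\qquad |B_2\setminus E|\le\varepsilon,\qquad |v|\le\varepsilon\ \text{ and }\ |a_i-A_i|\le\varepsilon\ \text{ on }E. \tag{3}$$

*Step 3. Empty tubes.* Any $d$ of the vectors $A_i$ are independent. Hence there are $\kappa=\kappa(d)>0$ and closed balls $\Gamma_1,\dots,\Gamma_r\subseteq B_1$ of radius $\kappa$ such that $\langle A_i,\xi\rangle\ge\kappa$ for $\xi\in\Gamma_j$ and $i\ne j$. For $y\in E$ and $0<\sigma\le1$, define
$$R_j^\pm(y,\sigma):=\{(s,\ y+sv(y)+\sigma\xi):\ \tfrac12\le\pm s\le1,\ \xi\in\Gamma_j\}.$$
These tubes lie in $Q$ and have measure $c_0\sigma^d$, where $c_0=c_0(d)>0$. We claim that
$$K\cap R_j^\pm(y,\sigma)\subseteq L_j(x),\qquad x=(0,y). \tag{4}$$
Indeed, for $z$ in the left side and $i\ne j$,
$$\langle u_i(x),z-x\rangle=\sigma\langle a_i(y),\xi\rangle\ge\sigma(\kappa-\varepsilon)>0.$$
So $\varphi_i(z)>\varphi_i(x)$ for all $i\ne j$, and (2) forces $\varphi_j(z)\le\varphi_j(x)$.

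Call $\sigma$ *vacant for $y$* if at least one of the $2r$ tubes $R_j^\pm(y,\sigma)$ misses $K$. Every $y\in E$ has a vacant number. Otherwise, let $\sigma\to0$ in (4). Since $L_j(x)$ is closed and convex, we would get $x\pm\frac12(1,v(y))\in L_j(x)$ for every $j$, contrary to $x\in U'$.

Let $\rho(y)$ be the supremum of the numbers vacant for $y$. A vacant $\sigma$ satisfies $c_0\sigma^d\le\varepsilon^{d+1}$, so $0<\rho(y)\le\varepsilon$. Define
$$\omega(z):=\sup_{y\in E}\ \max\{\rho(y)/\varepsilon-|z-y|,\,0\},\qquad z\in\mathbb R^d .$$
This function is $1$-Lipschitz, $0\le\omega\le1$, and $\rho\le\varepsilon\omega$ on $E$.

*Step 4. An inequality for each component of $v$.* Let $y,y'\in E$, and write $\Delta y:=y-y'$ and $\Delta v:=v(y)-v(y')$. Fix $j$ and suppose that $\varphi_j(0,y)\le\varphi_j(0,y')$.

If $\rho(y)<\sigma\le1$, both tubes $R_j^\pm(y,\sigma)$ meet $K$. By (4), they meet $L_j(0,y')$. Applying the normal $u_j(0,y')$, we get
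$$\langle a_j(y'),\ \Delta y+s\,\Delta v+\sigma\xi\rangle\le0$$
for some $\xi\in B_1$ and some $s$ with $|s|\ge\frac12$, whose sign we may choose. Take the sign of $\langle a_j(y'),\Delta v\rangle$, let $\sigma\downarrow\rho(y)$, and use (3). This yields
$$|\langle A_j,\Delta v\rangle|\le2|\langle A_j,\Delta y\rangle|+2\varepsilon|\Delta y|+\varepsilon|\Delta v|+C(\rho(y)+\rho(y')).$$
The inequality is symmetric in $y,y'$, so it holds for all $j$ and all $y,y'\in E$. Summing over $j\le d$ and absorbing the terms $\varepsilon|\Delta v|$, we find
$$|\Delta v|\le C(|\Delta y|+\rho(y)+\rho(y')). \tag{5}$$
Substituting this back gives, for $j=1,\dots,r$,
$$|\langle A_j,\Delta v\rangle|\le\|\Delta y\|_j+C_1(\rho(y)+\rho(y')),\qquad \|\xi\|_j:=2|\langle A_j,\xi\rangle|+C_1\varepsilon|\xi|. \tag{6}$$

*Step 5. Improving the Lipschitz constant.* Following McShane's extension formula, let $\psi_j$ be the function
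$$z\mapsto\inf_{y\in E}\big\{\langle A_j,v(y)\rangle+C_1\rho(y)+\|z-y\|_j\big\},$$
truncated to the interval $[-\sqrt d\,\varepsilon,\sqrt d\,\varepsilon]$. It is $1$-Lipschitz on $\mathbb R^d$ for the norm $\|\cdot\|_j$. By (3) and (6),
$$|\psi_j-\langle A_j,v\rangle|\le C_1\rho\le C_1\varepsilon\omega\quad\text{on }E. \tag{7}$$

Put $\theta:=\sqrt\varepsilon$ and fix a smooth probability density $\chi$ supported in $B_1$. For a Lipschitz function $g$, define the Lipschitz function
$$Sg(z):=\int g(z+\theta\omega(z)\xi)\,\chi(\xi)\,d\xi .$$
The functions $\Psi_j:=S\psi_j$ satisfy $|\Psi_j|\le C\varepsilon$ and
$$|\Psi_j(z)-\Psi_j(z')|\le2|\langle A_j,z-z'\rangle|+C\theta|z-z'|.$$
So the component of $\nabla\Psi_j$ orthogonal to $A_j$ has norm at most $C\theta$. Together with (7), this gives bounded measurable scalar functions $c_j$ such that
$$|\nabla\Psi_j-c_jA_j|\le C\theta\ \text{ a.e.},\qquad |\Psi_j-\langle A_j,v\rangle|\le C\theta\omega\ \text{ on }E. \tag{8}$$

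Let $h:=\sum_{j=1}^r\psi_j$. We claim that
$$\|\nabla Sh\|_{L^2(B_1)}\le C\theta. \tag{9}$$
Since $\sum_jA_j=0$, (7) gives $|h|\le rC_1\varepsilon\omega$ on $E$. Let $h_2$ be the truncation of $h$ between the functions $\pm rC_1\varepsilon\omega$, and let $h_1:=h-h_2$. Both are $C$-Lipschitz, and $h_1=0$ on $E$.

For fixed $\xi\in B_1$, the map $z\mapsto z+\theta\omega(z)\xi$ sends $B_1$ into $B_2$ and has a $2$-Lipschitz inverse. By (3), the $C$-Lipschitz function $z\mapsto h_1(z+\theta\omega(z)\xi)$ therefore vanishes on $B_1$ outside a set of measure at most $2^d\varepsilon$. Its gradient is zero almost everywhere on its zero set. Averaging over $\xi$ gives $\|\nabla Sh_1\|_{L^2(B_1)}\le C\theta$.

On $\{\omega=0\}$ we have $Sh_2=0$, so $\nabla Sh_2=0$ almost everywhere there. On $\{\omega>0\}$, write $Sh_2(z)=H(z,\theta\omega(z))$, where
$$H(z,t):=t^{-d}\int h_2(z')\,\chi((z'-z)/t)\,dz' .$$
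Differentiating the kernel bounds the gradient of $H$ in $(z,t)$ by $Ct^{-1}\sup_{B(z,t)}|h_2|$. At $t=\theta\omega(z)$, this is at most $C\varepsilon/\theta=C\theta$. Hence $|\nabla Sh_2|\le C\theta$ almost everywhere, and (9) follows.

Now $\nabla Sh=\sum_j\nabla\Psi_j$ and $\sum_jc_jA_j=\sum_{j\le d}(c_j-c_r)e_j$. By (8) and (9), each $c_j-c_r$ has norm at most $C\theta$ in $L^2(B_1)$. Thus the map $\Psi:=(\Psi_1,\dots,\Psi_d)$ satisfies
$$\|\nabla\Psi-c_r\,\mathrm{Id}\|_{L^2(B_1)}\le C\theta .$$
Fix a smooth function $\zeta$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. Since $|\Psi|\le C\varepsilon$,
$$\int|\nabla(\zeta\Psi)-\zeta c_r\,\mathrm{Id}|^2\le C\varepsilon .$$
Lemma 2 applies because $d\ge2$. With (3) and (8), it provides a measurable set $G\subseteq E\cap B_{1/2}$ such that
$$|B_{1/2}\setminus G|\le C\varepsilon,\qquad |v(z)-v(z')|\le\tfrac12|z-z'|+\omega(z)+\omega(z')\quad(z,z'\in G). \tag{10}$$

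*Step 6. A covering argument.* Let $z\in G$. Then $\omega(z)\ge\rho(z)/\varepsilon>0$. So there are $y\in E$ and a number $\sigma$, vacant for $y$, with
$$\sigma/\varepsilon-|z-y|\ge\omega(z)/2 .$$
Put $w_z:=\sigma/\varepsilon\le1$, and let $R_z$ be one of the tubes $R_j^\pm(y,\sigma)$ that miss $K$. We have $|z-y|\le w_z$, $\omega(z)\le2w_z$ and $\omega(y)\le3w_z$. By (5), $|v(y)-v(z)|\le Cw_z$. Hence every point $(s,\eta)\in R_z$ satisfies
$$|\eta-z-sv(z)|\le Cw_z .$$
If $R_z$ meets $R_{z'}$, it follows from this and (10) that
$$|z-z'|\le|v(z)-v(z')|+C(w_z+w_{z'})\le\tfrac12|z-z'|+(C+2)(w_z+w_{z'}).$$
Thus $|z-z'|\le C_2(w_z+w_{z'})$ in that case.

By Vitali's covering lemma, the closed balls $B(z,C_2w_z)$, $z\in G$, have a countable disjoint subfamily whose fivefold enlargements cover $G$. The corresponding tubes $R_z$ are disjoint subsets of $Q\setminus K$, of measures $c_0(\varepsilon w_z)^d$. Summing over this subfamily,
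$$|G|\le C\sum w_z^d\le C\varepsilon^{-d}|Q\setminus K|\le C\varepsilon .$$
With (10), this gives $|B_{1/2}|\le C\varepsilon$, which is false for small $\varepsilon$. Hence $|U'|=0$. □

## 4. Optimality conditions for the minimax problem (P)

For l.s.c. functions $\varphi_1,\dots,\varphi_p$, let $D$ be the set of points $x$ at which all $\varphi_i(x)$ are finite and all $L_i(x)$ are convex. This set is Borel. Indeed, the levels $t$ for which $\{\varphi_i\le t\}$ is not convex form a union of intervals $[\max\{\varphi_i(a),\varphi_i(b)\},\varphi_i(c))$ with $c\in[a,b]$. Such a union differs from an open set by a countable set.

**Theorem 1** *(reduction to pairs). Let $\varphi_1,\dots,\varphi_p$ be l.s.c. on $\mathbb R^n$. For almost every $x\in D$, each $\partial^\nu\varphi_i(x)$ is $\{0\}$ or a ray, and the following are equivalent.*

*(a) The functions are pairwise qualified at $x$.*

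*(b) For every nonempty $M\subseteq\{1,\dots,p\}$,*
$$N(L_M(x),x)=\sum_{i\in M}\partial^\nu\varphi_i(x). \tag{11}$$

*(c) For every nonempty $M$ there is $c>0$ such that, for all $z$ near $x$,*
$$\operatorname{dist}(z,L_M(x))\le c\max_{i\in M}\operatorname{dist}(z,L_i(x)).$$

**Proof.** By Lemma 1, after removing a Borel null set we have $\partial^\nu\varphi_i(x)=\mathbb R_+u_i(x)$, where $u_i(x)$ is zero or a unit vector. Then $L_i(x)$ has interior points, so it is the closure of its rational points. Normality can therefore be tested on rational points, and $u_i$ is Borel.

Call a nonempty index set $M'$ a *circuit at $x$* if the vectors $u_i(x)$, $i\in M'$, are nonzero, have rank $\#M'-1$, and satisfy a linear relation with positive coefficients. Normalized to have sum one, these coefficients $\lambda_i(x)$ are unique and Borel in $x$. For each $M'$ with $3\le\#M'\le n$, apply Proposition 1 to the vectors $\lambda_iu_i$ on the Borel set where $M'$ is a circuit. Remove the resulting null sets. Fix a remaining point $x$ and omit it from the notation.

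Clearly (b) implies (a). Condition (c) gives
$$T(L_M,x)=\bigcap_{i\in M}T(L_i,x)=\{v:\langle u_i,v\rangle\le0,\ i\in M\},$$
and (b) follows by Farkas' lemma.

Assume (a). We first check that, for every circuit $M'$,
$$L_{M'}\text{ is a neighborhood of }x\text{ in }x+\{u_i:i\in M'\}^\perp. \tag{12}$$
For $3\le\#M'\le n$ this holds by the choice of $x$, and for $\#M'=n+1$ it is trivial. If $M'=\{i,j\}$, then $u_j=-u_i$, and (1) gives $N(L_{M'},x)=\mathbb Ru_i$. So the convex set $L_{M'}$ lies in the hyperplane $x+u_i^\perp$ and has no nonzero normal at $x$ within it. This proves (12).

Now fix $M$. Indices with $u_i=0$ may be discarded in (c), since then $x\in\operatorname{int}L_i$. Let $M_0$ be the union of the supports of the elements of the cone
$$\Big\{\lambda\in\mathbb R_+^M:\sum_{i\in M}\lambda_iu_i=0\Big\},$$
and put $F:=\{u_i:i\in M_0\}^\perp$. The cone is generated by its extreme rays, and their supports are circuits. So $M_0$ is a union of circuits. By (12), $L_{M_0}$ is a neighborhood of $x$ in $x+F$. If $M_0$ is empty, read $L_{M_0}=F=\mathbb R^n$.

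Some element $\lambda^0$ of the cone is positive on all of $M_0$. Hence every nonzero $v\in F^\perp$ has $\langle u_i,v\rangle>0$ for some $i\in M_0$. Also, $\langle u_i,z-x\rangle\le\operatorname{dist}(z,L_i)$. By compactness of the unit sphere of $F^\perp$, there is $c'$ such that, for $z$ near $x$,
$$\operatorname{dist}(z,L_{M_0})=\operatorname{dist}(z-x,F)\le c'\max_{i\in M}\operatorname{dist}(z,L_i). \tag{13}$$
If $M=M_0$, this is (c).

Otherwise, there is $v\in F$ with $\langle u_i,v\rangle<0$ for all $i\in M\setminus M_0$. If there were none, Gordan's theorem would put a nontrivial nonnegative combination of these $u_i$ in the span of $\{u_i:i\in M_0\}$. Adding a large multiple of the relation $\lambda^0$ would then contradict the definition of $M_0$.

The vector $v$ is interior to the half-spaces $T(L_i,x)$, $i\in M\setminus M_0$. So, for small $t>0$, the point $x^\circ:=x+tv$ belongs to $L_{M_0}$, and some closed ball $B(x^\circ,\delta)$ lies in all these $L_i$. Given $z$, let $z_0$ be its projection onto $L_{M_0}$, and put $\tau:=\max_{i\in M\setminus M_0}\operatorname{dist}(z_0,L_i)$. By convexity,
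$$\frac{\delta z_0+\tau x^\circ}{\delta+\tau}\in L_M .$$
This point is within $\tau|x^\circ-z_0|/\delta$ of $z_0$. Since $\tau\le|z-z_0|+\max_{i\in M}\operatorname{dist}(z,L_i)$, (13) yields (c). □

**Remark 1** *(i) Properties (b) and (c) are the pointwise forms of the strong conical hull intersection property and of linear regularity, see Bauschke, Borwein and Li (1999).*

*(ii) Condition (a) is a part of (b), so it cannot be weakened. We make no assertion on how often (a) itself holds. Proposition 1 does not cover pairs, because Lemma 2 is false for $d=1$.*

**Example 1** (the null set cannot be omitted). In $\mathbb R^3$, let $\varphi_i(x)=|x-b_i|^2$ for three noncollinear points $b_i$, and let $x$ be in the relative interior of their triangle. Any two of the balls $L_i(x)$ have common interior points, so (a) holds. The three balls meet only at $x$. The left side of (11) is then $\mathbb R^3$, while the right side is a plane.

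**Example 2** (the joint Slater condition may fail on an open set). Let $b_1,b_2,b_3\in\mathbb R^2$ be noncollinear, and let $h$ be continuous and strictly increasing with $h'=0$ almost everywhere. On $\mathbb R\times\mathbb R^2$, put $\varphi_i(s,y)=h(|y/s-b_i|)$ for $s\ge1$, and $\varphi_i=+\infty$ for $s<1$. These functions are l.s.c. and quasiconvex, and their gradients vanish almost everywhere on $\{s>1\}$.

Let $x=(s,y)$, with $s>1$ and $y/s$ in the open triangle. The three sublevel sets meet in a half-line lying on the boundary of each, so the qualification of Diem and Khanh (2014) fails. Nevertheless, their interiors meet pairwise, and both sides of (11) for the full family equal $x^\perp$.

**Theorem 2** *(necessary and sufficient optimality condition). Let $g_1,\dots,g_m$ be l.s.c. on $\mathbb R^n$. There is a null set $Z$, depending only on these functions, with the following property. Let $f_i$, $\alpha$, $\beta$ be arbitrary, and let $\bar x\notin Z$ be admissible for* (P)*. Assume that*

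*(i) for $i\in I(\bar x)$, the set $L_{f_i}^<(\bar x)$ is open and convex, with $\bar x$ in its closure;*

*(ii) the functions $g_j$, $j\in J(\bar x)$, have convex sets $L_{g_j}(\bar x)$ and are pairwise qualified at $\bar x$.*

*Then $\bar x$ solves* (P) *if and only if there are $x_i^*\in\partial^\circledast f_i(\bar x)$, $i\in I(\bar x)$, not all zero, such that*
$$-\sum_{i\in I(\bar x)}x_i^*\in\sum_{j\in J(\bar x)}\partial^\nu g_j(\bar x). \tag{14}$$

**Proof.** Let $Z$ be the union of the exceptional sets of Theorem 1 for all subfamilies of the $g_j$. Put $O_i:=L^<_{f_i}(\bar x)$ for $i\in I(\bar x)$, and $L:=\bigcap_{j\in J(\bar x)}L_{g_j}(\bar x)$. The right side of (14) equals $N(L,\bar x)$.

A better feasible point would lie in $L\cap\bigcap_iO_i$. Conversely, if $x$ lies in this intersection, the points of $(\bar x,x]$ near $\bar x$ are feasible and better, by convexity and admissibility. So $\bar x$ is a solution exactly when the intersection is empty.

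If it is empty, separate the open convex set $\prod_iO_i$ from $\{(x,\dots,x):x\in L\}$. We obtain $x_i^*$, not all zero, with
$$\sum_i\langle x_i^*,w_i-x\rangle\le0\qquad(w_i\in\operatorname{cl}O_i,\ x\in L).$$
Setting all variables but one equal to $\bar x$ gives $x_i^*\in N(O_i,\bar x)$ and (14).

Conversely, suppose (14) holds and $x$ lies in the intersection. Then $\sum_i\langle x_i^*,x-\bar x\rangle\ge0$. But each term is nonpositive, and it is negative when $x_i^*\ne0$, since $O_i$ is open. This is a contradiction. □

We turn to unique solutions.

**Theorem 3** *(necessary and sufficient condition, unique solution). Let all $f_i$ and $g_j$ be l.s.c. on $\mathbb R^n$. There is a null set $Z$, independent of $\alpha$ and $\beta$, with the following property. Let $\bar x\notin Z$ be admissible. Assume that the active functions have convex sublevel sets at $\bar x$ and are pairwise qualified there. Then $\bar x$ is the unique solution of* (P) *if and only if*
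$$\sum_{i\in I(\bar x)}\partial^\nu f_i(\bar x)+\sum_{j\in J(\bar x)}\partial^\nu g_j(\bar x)=X^*. \tag{15}$$
*In that case, at least $n+1$ functions are active.*

**Proof.** Take for $Z$ the union of the exceptional sets of Theorem 1 for all subfamilies of the data. Let $L$ be the intersection of the active sublevel sets. Every feasible point at least as good as $\bar x$ lies in $L$. By admissibility, every point of $L$ near $\bar x$ is feasible and at least as good.

Since $L$ is convex, $\bar x$ is therefore the unique solution exactly when $L=\{\bar x\}$, that is, when $N(L,\bar x)=X^*$. By Theorem 1, this is (15). Each summand is at most a ray, and $n$ rays cannot have sum $\mathbb R^n$. □

**Remark 2** *Theorems 2 and 3 concern the whole family of problems* (P)*. For one particular choice of the levels, all solutions may lie in $Z$, as Example 1 shows.*

Recall that $f$ is strictly quasiconvex if $f(z)<\max\{f(x),f(y)\}$ whenever $x\ne y$ and $z\in(x,y)$. Let $\operatorname{Eff}(M)$ be the set of Pareto minimizers of $(f_i)_{i\in M}$.

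**Corollary 1** *Let $2\le k\le n$, and let $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ be continuous and strictly quasiconvex. Then $\operatorname{Eff}(\{1,\dots,k\})$ is the union of the sets $\operatorname{Eff}(\{i,j\})$, $i<j$, and a null set.*

**Proof.** Take $\varphi_i=f_i$. If $L_M(x)$ contains a point $z\ne x$, the midpoint of $x$ and $z$ strictly improves every $f_i$, $i\in M$. By continuity, it is interior to each $L_i(x)$. Hence $x\in\operatorname{Eff}(M)$ if and only if $L_M(x)=\{x\}$. In particular, the Pareto set of each pair lies in that of the full family.

At any other Pareto point, the functions are pairwise qualified. Formula (11) would there express $\mathbb R^n$ as a sum of at most $n$ rays, which is impossible. So these points lie in the exceptional set of Theorem 1. □

Finally, we consider infinite-dimensional spaces.

**Theorem 4** *(separable Banach spaces). Let $X$ be a separable Banach space, $\gamma$ a Gaussian measure with support $X$, and $\varphi_1,\dots,\varphi_p$ l.s.c. on $X$. For $\gamma$-almost every $x\in D$ such that*
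$$\operatorname{int}L_i(x)\cap\operatorname{int}L_j(x)\ne\emptyset\quad\text{for all }i,j, \tag{16}$$
*each $\partial^\nu\varphi_i(x)$ is $\{0\}$ or a ray, and (11) holds for every nonempty $M$.*

**Proof.** The Cameron–Martin space of $\gamma$ is dense in $X$, and translations by its elements preserve $\gamma$-null sets (Bogachev, 1998). Choose in it finite-dimensional subspaces $V_1\subseteq V_2\subseteq\cdots$ whose union is dense in $X$.

For $V=V_l$ and $x\in D$, let $T_M^V(x):=T(L_M(x)\cap(x+V),x)$. Let $Z_V$ be the set of $x\in D$ for which $x+V$ meets all the intersections in (16) and at least one of the following identities fails:
$$T_{\{i\}}^V(x)\cup\big(-T^V_{\{i\}}(x)\big)=V,\qquad T_M^V(x)=\bigcap_{i\in M}T^V_{\{i\}}(x). \tag{17}$$
By Theorem 1, applied to the restricted functions, $Z_V$ meets each translate of $V$ in a Lebesgue null set.

We check that $Z_V$ is measurable. As $\dim V<\infty$, the quantity
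$$\inf\{\|v-v'\|:v'\in V,\ \varphi_i(x+v')\le t_i\text{ for }i\in M\}$$
is l.s.c. in $(x,v,t)$. Substituting $t_i=\varphi_i(x)$ and using the distance description of tangent cones, we see that $\{(x,v)\in D\times V:v\in T^V_M(x)\}$ is Borel. The interior conditions can be tested on a countable base of balls. So $Z_V$ is analytic, and hence universally measurable (Kechris, 1995). Fubini's theorem gives $\gamma(Z_V-v)=0$ for almost every $v\in V$, and therefore $\gamma(Z_V)=0$.

Let $x\in D\setminus\bigcup_lZ_{V_l}$ satisfy (16). For large $l$, the space $x+V_l$ meets all the intersections in (16). Then (17) holds, and $T^{V_l}_{\{i\}}(x)=T(L_i(x),x)\cap V_l$. By density, the closed convex cone $T(L_i(x),x)$ and its negative cover $X$. Hence this cone equals $\{v:\langle u_i,v\rangle\le0\}$ for some $u_i\in X^*$, possibly zero.

Put $P:=\{v:\langle u_i,v\rangle\le0,\ i\in M\}$. By (17), $P\cap V_l\subseteq T(L_M(x),x)$ for large $l$. The finite-rank map $u:=(u_i)_{i\in M}$ has a linear right inverse $\Lambda:u(X)\to V_{l_0}$ for some $l_0$. If $v\in P$ and $v_l\to v$ with $v_l\in V_l$, then the vectors $v_l+\Lambda u(v-v_l)$ lie in $P\cap V_l$ for $l\ge l_0$ and tend to $v$. Thus $T(L_M(x),x)=P$, and Farkas' lemma gives (11). □

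**Remark 3** *With Theorem 4 in place of Theorem 1, the same proofs give the criteria (14) and (15) in separable Banach spaces. The set $Z$ is then $\gamma$-null, and the pairwise qualification must be replaced by (16). If $\dim X=\infty$, finitely many rays cannot have sum $X^*$, so Corollary 1 holds there for every $k\ge2$, with a $\gamma$-null set.*
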